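\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{rem}[dfn]{Remark}
\numberwithin{equation}{section}

\newcommand{\obp}{\mathop{\mathrm{Obs}L^p\text{\rm -Var}}\nolimits}
\newcommand{\obphi}{\mathop{\mathrm{Obs}\Phi\text{\rm -Var}}\nolimits}
\newcommand{\diam}{\mathop{\mathrm{diam}}\nolimits}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A logarithmic loss in $L^p$-concentration]
{A sharp logarithmic loss in the $L^p$-concentration of $1$-Lipschitz maps into $\mathbb{R}$-trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{average distortion, mm-space, observable $L^p$-variation, $\mathbb{R}$-tree, superreflexivity}

\begin{abstract}
Funano proved that the observable $L^p$-variation with an $\R$-tree screen is at most a constant times that with the real line as screen. We show that the $p$-th power of the best constant has exact order $\log p$ as $p\to\infty$. The lower bound comes from explicit finite examples and persists if the line is replaced by any uniformly convex Banach space. We also determine the order of the best constant when $t^p$ is replaced by any continuous nondecreasing log-concave function.
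\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is how much more of an mm-space can be observed through $1$-Lipschitz maps into $\R$-trees than through $1$-Lipschitz functions. By an \emph{mm-space} we mean a complete separable metric space $(X,d_X)$ carrying a finite Borel measure $\mu_X$. Given $p\geq1$ and a metric space $Y$, called the \emph{screen}, the \emph{observable $L^p$-variation} of $X$ is
\begin{align*}
\obp_Y(X):=\sup_f\Big(\iint_{X\times X}d_Y\big(f(x),f(y)\big)^p\,d\mu_X(x)\,d\mu_X(y)\Big)^{1/p},
\end{align*}
where $f:X\to Y$ ranges over the $1$-Lipschitz maps.

The L\'evy--Milman theory of concentration concerns the screen $\R$. Other screens were brought in by M.~Gromov \cite[Chapter $3\frac12$]{gromov}, and the invariant above is due to K.~Funano \cite{funano1}. In \cite[Theorem 1.3]{funano}, Funano proved that $L^p$-concentration into $\R$ and into $\R$-trees are equivalent. He deduced this from the inequality
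\begin{align}\label{funanoineq}
\obp_T(X)\leq 2\big\{2^{1/p}(1+2\cdot2^{1/p})+1\big\}\obp_{\R}(X),
\end{align}
valid for all mm-spaces $X$ and $\R$-trees $T$ (\cite[Proposition 5.7]{funano}). We ask how far (\ref{funanoineq}) can be improved. For a Banach space $Y$, always assumed real and nonzero, let $K_Y(p)$ be the least constant such that
\begin{align*}
\obp_T(X)\leq K_Y(p)\obp_Y(X)\quad\text{for all }X\text{ and }T.
\end{align*}
In the language of A.~Naor \cite{naor2}, this is the $p$-average distortion of trees into $Y$. The systematic study of average distortion began with Y.~Rabinovich \cite{rabinovich}; see also \cite[Section 7]{naor1} for bounds that cover all planar graph metrics.

The number $K_{\R}(p)^p$ is the factor lost in the $p$-th moment. The upper bound for it given by (\ref{funanoineq}) exceeds $8^p$. In the other direction, take $n$ points at mutual distance $1$ with the uniform probability measure. They lie in a tree, where the $p$-th moment is $1-1/n$, while every $1$-Lipschitz function has $p$-th moment at most $1/2$. Thus $K_{\R}(p)^p\geq2$, and one might expect that $2$, or at least some constant independent of $p$, is the truth. Our first theorem shows that this is false and finds the correct order.

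\begin{thm}\label{t1}
Let $Y$ be the real line or any other uniformly convex Banach space. Then, as $p\to\infty$,
\begin{align}\label{main1}
\Big(\frac14-o(1)\Big)\log_2p\ \leq\ K_Y(p)^p\ \leq\ \Big(\frac34+o(1)\Big)\log_2p,
\end{align}
and consequently
\begin{align}\label{main2}
K_Y(p)=1+\frac{\log\log p+O(1)}{p}.
\end{align}
For every $p\geq1$ we have $K_Y(p)^p\leq\frac32\log_2p+35$.
\end{thm}

To our knowledge, neither the unboundedness of $K_{\R}(p)^p$ nor a subexponential upper bound for it has appeared in the literature.

The logarithm is not caused by the fast growth of $t^p$. To see where it comes from, we allow more general moments. A \emph{gauge} is a continuous, nondecreasing, log-concave function $\Phi:[0,\infty)\to[0,\infty)$ that is not identically zero. We put
\begin{align*}
E_\Phi(f):=\iint_{X\times X}\Phi\big(d_Y(f(x),f(y))\big)\,d\mu_X(x)\,d\mu_X(y)
\end{align*}
and let $\obphi_Y(X)$ be the supremum of $E_\Phi(f)$ over the $1$-Lipschitz maps $f:X\to Y$. Let $C_Y(\Phi)$ be the infimum of the numbers $C>0$ such that
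\begin{align*}
\obphi_T(X)\leq C\obphi_Y(X)\quad\text{for all }X\text{ and }T,
\end{align*}
with $\inf\emptyset=\infty$. In particular $C_Y(t^p)=K_Y(p)^p$. Finally, let $\varepsilon(\Phi)$ be the largest $\varepsilon\in[0,1/2]$ such that
\begin{align}\label{eps}
2\,\Phi\big((1-\varepsilon)t\big)\,\Phi\big((1+\varepsilon)t\big)\geq\Phi(t)^2\quad\text{for all }t>0,
\end{align}
and put $N(\Phi):=1/\varepsilon(\Phi)\in[2,\infty]$. This number measures how sharply $\log\Phi$ can bend.

\begin{thm}\label{t2}
Let $Y$ be a uniformly convex Banach space and $\Phi$ a gauge. Then $C_Y(\Phi)$ is finite if and only if $N(\Phi)$ is finite. In that case $1\leq C_Y(\Phi)\leq3\log_2N(\Phi)+32$, and
\begin{align}\label{main3}
\Big(\frac12-o(1)\Big)\log_2N(\Phi)\ \leq\ C_Y(\Phi)\ \leq\ \Big(\frac32+o(1)\Big)\log_2N(\Phi)
\end{align}
as $N(\Phi)\to\infty$, where the error terms depend only on $N(\Phi)$ and $Y$.
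\end{thm}

For example, $N(t^p)$ is of order $\sqrt p$. We have $N(e^t)=2$, so exponential moments in trees and in the line are comparable. For $\Phi(t)=\max\{t-1,0\}$ we have $N(\Phi)=\infty$, so no comparison holds at all.

The examples also identify the Banach screens for which the loss stays bounded. The new assertion below is (1); assertion (2) comes from J.~Bourgain's embedding of trees \cite{bourgain}.

\begin{thm}\label{t3}
Let $Y$ be a Banach space.
\begin{itemize}
\item[$(1)$] If $Y$ is superreflexive, then $K_Y(p)^p\to\infty$ as $p\to\infty$.
\item[$(2)$] If $Y$ is not superreflexive, then $K_Y(p)=1$ for every $p\geq1$.
\end{itemize}
\end{thm}

It is known that Lipschitz functions on a tree behave badly on \emph{prescribed} pairs of points. Medvedovsky, Bafna, Zwick and Sharan \cite{mbzs} (see also \cite{elberfeld}) showed that a tree on $n$ vertices can be oriented so that a fraction of order $1/\log n$ of any prescribed pairs is joined by directed paths, and that this order is optimal. Lemmas \ref{cube} and \ref{orient} below are variants of these two facts. For related obstructions see \cite{bourgain} and \cite[Theorem 1.7]{st}. These results do not apply directly to concentration, where the two points are drawn \emph{independently}; indeed, (\ref{funanoineq}) holds regardless of the size of the tree.

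Our main point is that, for the gauge $\Phi$, independent pairs behave like roughly $N(\Phi)$ prescribed pairs. In Section 3 we attach long edges with exponentially varying masses to a given tree, so that almost all of the $\Phi$-moment of a product measure is carried by prescribed pairs. In Section 4 we prove a converse. The single median point used in \cite{funano} is replaced there by a subtree with $O(N(\Phi))$ branch points, which meets the geodesics carrying most of the moment. The theorems are deduced in Section 5.

\section{Preliminaries}

\subsection{Reduction to finitely supported measures}

As in \cite{funano}, an $\R$-tree is a complete geodesic space in which any two points $x,y$ are joined by a unique arc $[x,y]$. The convex hull of a finite subset is a finite simplicial tree with positive edge lengths, and the nearest point projection onto it is $1$-Lipschitz.

Every Banach space $Y$ contains a line. Considering also two-point mm-spaces, we see that
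\begin{align}\label{trivial}
1\leq C_Y(\Phi)\leq C_{\R}(\Phi).
\end{align}

\begin{lem}\label{finite}
Let $Y$ be a Banach space, $\Phi$ a gauge and $0<C<\infty$. Suppose that every finitely supported finite measure $\nu$ on an $\R$-tree $T$ satisfies
\begin{align*}
\iint\Phi\big(d_T(x,y)\big)\,d\nu(x)\,d\nu(y)\leq C\sup_g\iint\Phi\big(\|g(x)-g(y)\|\big)\,d\nu(x)\,d\nu(y),
\end{align*}
where $g:T\to Y$ ranges over the $1$-Lipschitz maps. Then $C_Y(\Phi)\leq C$.
\end{lem}

\begin{proof}
Let $f:X\to T$ be $1$-Lipschitz, $W\subseteq X$ compact and $\tau>0$. Choose a Borel map $q:W\to W$ with finite image that moves points by at most $\tau$, and put $\nu:=(f\circ q)_*(\mu_X|_W)$. Let $\omega$ be the modulus of continuity of $\Phi$ on $[0,\diam W]$. For any $1$-Lipschitz map $u$ defined on $X$ and $x,y\in W$, replacing $x,y$ by $q(x),q(y)$ changes $\Phi(d(u(x),u(y)))$ by at most $\omega(2\tau)$. Using this for $u=f$ and $u=g\circ f$, we get
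\begin{align*}
E_\Phi(f|_W)\leq C\obphi_Y(X)+(1+C)\mu_X(X)^2\omega(2\tau).
\end{align*}
Let $\tau\to0$, and then let $W$ increase to a set of full measure.
\end{proof}

\subsection{Screens without tripods}

\begin{dfn}\upshape
Let $0<\eta\leq1$. A metric space has \emph{property} $(P_\eta)$ if, for every $\ell>0$, among any three points of a closed ball of radius $\ell$ there are two at distance at most $(2-\eta)\ell$.
\end{dfn}

The line has property $(P_1)$. The next observation underlies the fork arguments of \cite{matousek} and \cite{kloeckner}.

\begin{lem}\label{uc}
A uniformly convex Banach space has property $(P_\eta)$ for some $\eta$.
\end{lem}

\begin{proof}
Choose $\eta\in(0,1]$ such that any $u,v$ in the unit ball with $\|u-v\|>2-\eta$ satisfy $\|u+v\|<1/2$. If $u_1,u_2,u_3$ in the unit ball had mutual distances greater than $2-\eta$, we would get $\|u_2-u_3\|\leq\|u_1+u_2\|+\|u_1+u_3\|<1$, a contradiction. Other balls are handled by translation and scaling.
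\end{proof}

\subsection{Basics of superreflexive spaces}

Let $B_h$ be the binary tree of depth $h$. Its vertices are the words in $\{0,1\}$ of length at most $h$, and it carries the graph metric. The following known results are needed only for Theorem \ref{t3}.

\begin{thm}[{\cite{bourgain}, \cite{day}, \cite{enflo}}]\label{super}
If $Y$ is superreflexive, then so is $\ell_2(Y)$, and the trees $B_h$, $h\geq1$, do not embed into $\ell_2(Y)$ with uniformly bounded bi-Lipschitz distortion.
\end{thm}

\begin{thm}[{\cite{james}, \cite{ss}; cf.~\cite{wenzel}}]\label{jconvex}
If $Y$ is not superreflexive, then for any $n\geq1$ and $\tau>0$ there are $z_0,\dots,z_n$ in the unit ball of $Y$ such that
\begin{align*}
\Big\|\sum_{i\leq k}z_i-\sum_{i>k}z_i\Big\|\geq n+1-\tau\quad\text{for }k=0,\dots,n.
\end{align*}
\end{thm}

\section{Construction of the examples}

In this section $Y$ is any nonempty metric space. Let $B$ be the vertex set of a finite tree with the graph metric $d_B$, and write $\ell B$ for $(B,\ell d_B)$. We call a pair $\{a,b\}$ of distinct vertices \emph{$\eta$-tight} for a $1$-Lipschitz map $F:\ell B\to Y$ if
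\begin{align*}
d_Y\big(F(a),F(b)\big)>\ell\big(d_B(a,b)-\eta\big).
\end{align*}
Let $\mathcal P_h$ be the set of pairs of leaves of $B_h$ that differ in exactly one letter. It has $h2^{h-1}$ elements.

\begin{lem}\label{cube}
If $Y$ has property $(P_\eta)$ and $F:\ell B_h\to Y$ is $1$-Lipschitz, then at most $2^h-1$ pairs of $\mathcal P_h$ are $\eta$-tight.
\end{lem}

\begin{proof}
If $u,v,w$ are consecutive vertices on the path joining a tight pair, then $d_Y(F(u),F(w))>(2-\eta)\ell$ by the triangle inequality. By $(P_\eta)$, at each vertex $v$ of degree three we can therefore choose two neighbors $u,w$ such that no path joining a tight pair passes through $u,v,w$. We call $\{u,w\}$ forbidden at $v$. If the forbidden pair consists of the parent and a child of $v$, let $c(v)$ be that child. For every other non-leaf vertex $v$, including the root, let $c(v)$ be either child.

Consider a tight pair in $\mathcal P_h$, with last common ancestor $v$. We assign to it the one of its two leaves that descends from $c(v)$, a vertex being counted as its own descendant. The two children of $v$ do not form a forbidden pair. So, unless $v$ is the root, $c(v)$ and the parent of $v$ do.

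Suppose that two different tight pairs of $\mathcal P_h$ are assigned the same leaf $a$. A pair in $\mathcal P_h$ is determined by one of its leaves and its last common ancestor. Hence the two last common ancestors $v,v'$ are different ancestors of $a$, say with $v'$ closer to the root. The path joining the second pair then passes through $c(v)$, $v$ and the parent of $v$, which is forbidden. Thus the assignment is injective. It misses the leaf reached from the root by never stepping from a vertex $v$ to $c(v)$. This completes the proof.
\end{proof}

Next we show that, near a point where $\log\Phi$ bends, $\Phi$ becomes sharply peaked after division by an exponential.

\begin{lem}\label{tilt}
Let $\Phi$ be a gauge and $\varepsilon(\Phi)<\varepsilon\leq1/2$. There are $t>0$ and $\lambda>0$ such that, with $\delta:=\varepsilon t$, we have $\Phi(t)>0$, $\lambda\geq1/(3\delta)$, and
\begin{align}
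\Phi(t+z)&\leq\Phi(t)\exp\Big(\lambda z-\frac{|z|}{3\delta}\Big)&&\text{if }z\geq-t\text{ and }|z|\geq\delta,\label{tilt1}\\
\Phi(t-z)&\leq\Phi(t)\exp(-\lambda z/2)&&\text{if }1/\lambda\leq z\leq t.\label{tilt2}
\end{align}
\end{lem}

\begin{proof}
Take $t$ at which (\ref{eps}) fails, so that $\Phi(t)>0$. The function $\psi(z):=\log(\Phi(t+z)/\Phi(t))\in[-\infty,\infty)$ is concave and nondecreasing, $\psi(0)=0$, and $\psi(\delta)+\psi(-\delta)<-\log2<-2/3$. Define $\lambda$ by $\lambda\delta=\psi(\delta)+1/3$. Then $\lambda\delta\geq1/3$ and
\begin{align*}
\psi(\pm\delta)\leq\pm\lambda\delta-\tfrac13.
\end{align*}
Concavity gives $\psi(\pm z)\leq(z/\delta)\psi(\pm\delta)$ for $z\geq\delta$ whenever the left side is defined, which proves (\ref{tilt1}). If $\lambda\delta\leq1$, then (\ref{tilt2}) follows from (\ref{tilt1}). If $\lambda\delta>1$, concavity gives $\psi(-z)\leq-z\psi(\delta)/\delta\leq-2\lambda z/3$ for $0\leq z\leq t$.
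\end{proof}

\begin{prop}\label{transfer}
Let $B$ be a finite tree of diameter $D$, and let $\{a_j,a_{-j}\}$, $j=1,\dots,m$, be a list of pairs of distinct vertices, with repetitions allowed. Let $0<\eta\leq1$. Suppose that, for every $\ell>0$ and every $1$-Lipschitz map $\ell B\to Y$, at most $k$ entries of the list are $\eta$-tight. If a gauge $\Phi$ satisfies
\begin{align*}
N(\Phi)>45\,\eta^{-1}mD\log(3m^2),
\end{align*}
then there is a finite mm-space $X$, contained in an $\R$-tree, with $E_\Phi(\mathrm{id}_X)>0$ and
\begin{align*}
\obphi_Y(X)\leq\frac{k+1}{m}\,E_\Phi(\mathrm{id}_X).
\end{align*}
In particular, $C_Y(\Phi)\geq m/(k+1)$.
\end{prop}

\begin{proof}
Put $R:=\log(3m^2)>1$ and $\theta:=2R/\eta$. Apply Lemma \ref{tilt} with $\varepsilon:=\eta/(45mDR)$ to obtain $t,\delta,\lambda$, and define
\begin{align*}
\ell:=\theta/\lambda,\qquad\sigma:=3\delta(2D\theta+R).
\end{align*}
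Since $\ell\leq3\delta\theta$ and $2D\theta+R\leq5DR/\eta$, we have
\begin{align}\label{scales}
D\ell\leq\frac\sigma2,\qquad\sigma-D\ell\geq3\delta(D\theta+R),\qquad\sigma\leq\frac t{3m}.
\end{align}
For each $i\in\{\pm1,\dots,\pm m\}$, attach to $\ell B$ at the vertex $a_i$ a new edge of length
\begin{align*}
L_i:=\frac{t-\ell\,d_B(a_i,a_{-i})}2+i\sigma,
\end{align*}
and call its free end $x_i$. By (\ref{scales}), $L_i\geq t/2-t/12-t/3>0$. Let $X$ be the vertex set of the resulting metric tree. We give $x_i$ the mass
\begin{align*}
\mu_i:=e^{-\lambda\sigma i}
\end{align*}
and give the vertices of $B$ mass zero. Since $d_X(x_i,x_{-i})=t$ and $\mu_i\mu_{-i}=1$, we get
\begin{align}\label{idlower}
E_\Phi(\mathrm{id}_X)\geq2m\Phi(t)>0.
\end{align}

Let $F:X\to Y$ be $1$-Lipschitz. Then $E_\Phi(F)$ is the sum of the $4m^2$ terms
\begin{align*}
w_{ij}:=\mu_i\mu_j\Phi\big(d_Y(F(x_i),F(x_j))\big).
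\end{align*}
Assume first that $i+j\neq0$, and put $z:=(i+j)\sigma+D\ell$. We have
\begin{align*}
0\leq d_X(x_i,x_j)\leq L_i+L_j+D\ell\leq t+z,
\end{align*}
and $|z|\geq3\delta(D\theta+R)\geq\delta$ by (\ref{scales}). Therefore (\ref{tilt1}) gives
\begin{align*}
w_{ij}\leq e^{-\lambda\sigma(i+j)}\Phi(t+z)\leq\Phi(t)\exp(\lambda D\ell-D\theta-R)=\Phi(t)e^{-R}.
\end{align*}
Assume next that $j=-i$ and that $\{a_i,a_{-i}\}$ is not $\eta$-tight for $F|_{\ell B}$. The triangle inequality gives $d_Y(F(x_i),F(x_{-i}))\leq t-\eta\ell$. As $\eta\ell=2R/\lambda$, we obtain $w_{ij}\leq\Phi(t)e^{-R}$ again, now from (\ref{tilt2}). At most $2k$ terms remain, and each is at most $\Phi(t)$. Hence
\begin{align}\label{Fupper}
E_\Phi(F)\leq\big(2k+4m^2e^{-R}\big)\Phi(t)=\Big(2k+\frac43\Big)\Phi(t).
\end{align}
Comparing (\ref{Fupper}) with (\ref{idlower}) completes the proof.
\end{proof}

\begin{rem}\upshape
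Giving the vertices of $B$ small positive masses changes $E_\Phi(F)$ by an amount that is small uniformly in $F$. Since $4/3<2$ in (\ref{Fupper}), the measure in Proposition \ref{transfer} can be taken to have full support.
\end{rem}

\begin{cor}\label{lower}
Suppose that $Y$ has property $(P_\eta)$. If $\Phi$ is a gauge and $h\geq1$ is an integer with $N(\Phi)>135\,\eta^{-1}h^32^h$, then $C_Y(\Phi)\geq h/2$.
\end{cor}

\begin{proof}
By Lemma \ref{cube}, we may apply Proposition \ref{transfer} to $B_h$ and $\mathcal P_h$ with $D=2h$, $m=h2^{h-1}$ and $k=2^h-1$. Here $\log(3m^2)\leq2\log h+2h\log2\leq3h$.
\end{proof}

\section{Existence of a small subtree meeting most geodesics}

Throughout this section $\Phi$ is a gauge with $N:=N(\Phi)<\infty$. In the examples above, exchanging partners between two prescribed pairs destroys their weight. The following lemma limits the number of pairs for which this can happen.

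\begin{lem}\label{swap}
There is a partition of $[0,\infty)^2$ into sets $Q_1,\dots,Q_M$, with $M\leq14N$, such that
\begin{align}\label{swapineq}
\Phi(r+s')\,\Phi(r'+s)\geq\tfrac12\,\Phi(r+s)\,\Phi(r'+s')
\end{align}
whenever $(r,s)$ and $(r',s')$ lie in the same set.
\end{lem}

\begin{proof}
Put $\varepsilon:=1/N$ and $\beta:=\varepsilon/8\leq1/16$. Write $(r,s)=(t\sin^2\alpha,t\cos^2\alpha)$ with $t=r+s$ and $\alpha\in[0,\pi/2]$, taking $\alpha=0$ at the origin. Divide $[0,\pi/2]$ into $M:=\lceil4\pi N\rceil\leq14N$ intervals of length at most $\beta$, and partition the quadrant according to the interval containing $\alpha$.

Take two points of the same set, with parameters $(t,\alpha)$ and $(t',\alpha')$, where $t\leq t'$. Let $a\leq b$ be the two numbers $r+s'$ and $r'+s$, so that $a+b=t+t'$. If $a\geq t$, log-concavity gives $\Phi(a)\Phi(b)\geq\Phi(t)\Phi(t')$. We may thus assume that $a=t-u$ and $b=t'+u$ with $u>0$.

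The number $u$ equals $r-r'$ or $s-s'$. Since $t\leq t'$ and the functions $\sin^2$ and $\cos^2$ are $1$-Lipschitz, we get $u\leq\beta t$. The Cauchy--Schwarz inequality gives
\begin{align*}
ab\geq\big(\sqrt{rr'}+\sqrt{ss'}\big)^2=tt'\cos^2(\alpha-\alpha')\geq tt'\cos^2\beta,
\end{align*}
while $tt'-ab=u(t'-t+u)\geq u(b-a)/2$. Consequently $a>0$ and
\begin{align}\label{ubounds}
\frac ua\leq\frac\beta{1-\beta}\leq\frac{2\varepsilon}{15},\qquad\frac{u(b-a)}{ab}\leq2\tan^2\beta\leq\frac{\varepsilon^2}{16}.
\end{align}

By (\ref{eps}), $\Phi(c)>0$ implies $\Phi((1-\varepsilon)c)>0$. So $\varphi:=\log\Phi$ is finite and concave on $(0,\infty)$. Let $\rho:=-\varphi''$, a nonnegative Radon measure. For every $c>0$, (\ref{eps}) says that
\begin{align*}
\int\max\{\varepsilon c-|\tau-c|,0\}\,d\rho(\tau)=2\varphi(c)-\varphi(c-\varepsilon c)-\varphi(c+\varepsilon c)\leq\log2<1.
\end{align*}
Taking $c=(1+\varepsilon/2)v$, we find that $\rho([v,(1+\varepsilon)v])\leq2/(\varepsilon v)$ for every $v>0$. Let $J\geq0$ be the largest integer with $(1+\varepsilon)^Ja\leq b$. Summing over $v=(1+\varepsilon)^ia$, $0\leq i\leq J$, we get
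\begin{align*}
\rho([a,b])\leq\frac2{\varepsilon a}\Big(1+\frac{1-(1+\varepsilon)^{-J}}\varepsilon\Big)\leq\frac2{\varepsilon a}+\frac{2(b-a)}{\varepsilon^2ab}.
\end{align*}
Together with concavity and (\ref{ubounds}), this yields
\begin{align*}
\varphi(t)+\varphi(t')-\varphi(a)-\varphi(b)&=\{\varphi(a+u)-\varphi(a)\}-\{\varphi(b)-\varphi(b-u)\}\\
&\leq u\,\rho([a,b])\leq\frac4{15}+\frac18<\log2,
\end{align*}
which proves (\ref{swapineq}).
\end{proof}

Let $G$ be a finite combinatorial tree whose degrees are at most three and whose edges have nonnegative lengths. We denote by $d$ the resulting pseudometric on the vertices. Let $\nu$ be a finite measure on the vertices with
\begin{align*}
Z:=\sum_{x,y}\nu(x)\nu(y)\Phi(d(x,y))>0.
\end{align*}
We consider the symmetric probability measure
\begin{align}\label{pi}
\pi(x,y):=Z^{-1}\nu(x)\nu(y)\Phi(d(x,y))
\end{align}
on ordered pairs of vertices. A \emph{branch point} of a subtree $H\subseteq G$ is a vertex of degree three in $H$.

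\begin{prop}\label{subtree}
For every integer $n\geq2$ there is a nonempty subtree $H\subseteq G$ with at most $n$ branch points such that
\begin{align*}
\pi\big(\{(x,y)\mid[x,y]\cap H=\emptyset\}\big)\leq\sqrt{2M/n},
\end{align*}
where $M$ is as in Lemma \ref{swap}.
\end{prop}

\begin{proof}
Let $\pi_1$ be the marginal of $\pi$. Fix a root of $G$, and let $G_v$ consist of $v$ and its descendants. The vertices $v$ with $\pi_1(G_v)>1/n$ span a subtree $H$ containing the root. The sets $G_v$, for those $v\in H$ that have no child in $H$, are disjoint. So there are fewer than $n$ such vertices. Hence $H$ has at most $n$ leaves, and therefore at most $n$ branch points.

Let $\mathcal C$ be the set of components left after deleting the vertices of $H$. Each $A\in\mathcal C$ is of the form $G_v$ with $v\notin H$, so $\pi_1(A)\leq1/n$. It follows that
\begin{align}\label{squares}
\sum_{A,A'\in\mathcal C}\pi(A\times A')^2\leq\frac1n\sum_{A,A'\in\mathcal C}\pi(A\times A')\leq\frac1n.
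\end{align}

Put $r(x):=d(x,H)$. Each component is attached to $H$ by a single edge. Thus $d(x,y)\leq r(x)+r(y)$ if $x,y$ lie in the same component, and $d(x,y)\geq r(x)+r(y)$ if they lie in different components. Say that $(x,y)$ has type $k$ if $(r(x),r(y))\in Q_k$, and let $u_k(A)$ be the $\pi$-measure of the pairs of type $k$ in $A\times A$. If $A\neq A'$, and if $(x,y)\in A\times A$ and $(x',y')\in A'\times A'$ have the same type, then Lemma \ref{swap} and the monotonicity of $\Phi$ give
\begin{align*}
\pi(x,y')\,\pi(x',y)\geq\tfrac12\,\pi(x,y)\,\pi(x',y').
\end{align*}
Summing over all such quadruples and using the symmetry of $\pi$, we obtain
\begin{align}\label{rect}
\pi(A\times A')^2\geq\frac12\sum_{k=1}^Mu_k(A)\,u_k(A').
\end{align}
This also holds for $A=A'$, because $\pi(A\times A)=\sum_ku_k(A)$. By (\ref{squares}), (\ref{rect}) and the Cauchy--Schwarz inequality,
\begin{align*}
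\frac1n\geq\frac12\sum_{k=1}^M\Big(\sum_{A\in\mathcal C}u_k(A)\Big)^2\geq\frac1{2M}\Big(\sum_{A\in\mathcal C}\pi(A\times A)\Big)^2.
\end{align*}
A path misses $H$ exactly when both its ends lie in one member of $\mathcal C$. This completes the proof.
\end{proof}

Given an orientation of the edges of $G$, we call a path \emph{directed} if all its edges point the same way along it. The next lemma uses the centroid decomposition, as in \cite{mbzs}.

\begin{lem}\label{orient}
Let $H\subseteq G$ be a nonempty subtree with at most $n$ branch points, where $n\geq2$. There is a random orientation of $G$ under which every path meeting $H$ is directed with probability at least $2/(3\log_2n+11)$.
\end{lem}

\begin{proof}
Let $S$ be the set of branch points of $H$, and put $\kappa:=\lfloor\log_2n\rfloor+1$. We define sets of vertices $S_1,\dots,S_\kappa$ inductively. In each component $A$ of $G\setminus(S_1\cup\dots\cup S_{i-1})$ that meets $S$, choose a centroid of $A\cap S$, that is, a vertex of $A$ whose removal leaves at most half of $A\cap S$ in each remaining piece. These vertices form $S_i$. After step $i$, every component contains at most $n/2^i$ points of $S$. Hence $S\subseteq S_1\cup\dots\cup S_\kappa$.

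For $1\leq i\leq\kappa$ we define a random orientation $O_i$. At each $v\in S_i$, give the branches at $v$ of the corresponding component $A$ distinct labels from $\{1,2,3\}$, and draw one of the three labels uniformly. Orient the branch with that label, if there is one, towards $v$, and the other branches away from $v$. The remaining edges are oriented arbitrarily. Consider a path that meets $S_i$ but no $S_j$ with $j<i$. It lies in one such component $A$ and contains its centroid, so it is directed under $O_i$ with probability at least $2/3$.

We need one more random orientation $O_0$. The components of $H\setminus S$ are paths, and we make each of them directed. For each component of $G\setminus H$ we toss an independent fair coin. According to the result, we orient all its edges, together with the edge attaching it to $H$, either towards $H$ or away from $H$. The remaining edges are oriented arbitrarily. A path that meets $H$ but not $S$ consists of a directed path in $H\setminus S$, possibly a single vertex, and at most two end pieces entering different components of $G\setminus H$. So it is directed under $O_0$ with probability at least $1/4$.

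Now use $O_0$ with probability $8/(3\kappa+8)$, and each of $O_1,\dots,O_\kappa$ with probability $3/(3\kappa+8)$. Every path meeting $H$ is then directed with probability at least $2/(3\kappa+8)\geq2/(3\log_2n+11)$.
\end{proof}

\section{Proof of the main theorems}

\begin{prop}\label{upper}
Let $\Phi$ be a gauge with $N:=N(\Phi)<\infty$. For every integer $q\geq2$,
\begin{align}\label{upperineq}
C_{\R}(\Phi)\leq\frac q{2(q-1)}\big\{3\log_2(28Nq^2)+11\big\}.
\end{align}
\end{prop}

\begin{proof}
We verify the hypothesis of Lemma \ref{finite}. Let $\nu$ be a finitely supported finite measure on an $\R$-tree $T$. We may assume that $Z:=\iint\Phi(d_T)\,d\nu\,d\nu>0$. Regard the convex hull of the support as a finite tree having the support among its vertices. Splitting the vertices of degree greater than three by edges of length zero, we obtain a tree $G$ as in Section 4. We identify the support of $\nu$ isometrically with a set of vertices of $G$, and define $\pi$ by (\ref{pi}).

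An orientation of $G$ determines, up to an additive constant, a function $g$ on the vertices that increases along each oriented edge by the length of that edge. This function is $1$-Lipschitz, and $|g(x)-g(y)|=d(x,y)$ whenever $[x,y]$ is directed. Its restriction to the support of $\nu$ extends to a $1$-Lipschitz function on $T$.

Take $H$ from Proposition \ref{subtree} with $n:=2Mq^2\leq28Nq^2$, and then the random orientation from Lemma \ref{orient}. The pairs $(x,y)$ for which $[x,y]$ meets $H$ have $\pi$-measure at least $1-1/q$. Therefore
\begin{align*}
\mathbb E\sum_{x,y}\nu(x)\nu(y)\Phi\big(|g(x)-g(y)|\big)
&\geq Z\sum_{x,y}\pi(x,y)\,\mathbb P\big([x,y]\text{ is directed}\big)\\
&\geq Z\Big(1-\frac1q\Big)\frac2{3\log_2n+11}.
\end{align*}
Some orientation does at least as well as the expectation, and (\ref{upperineq}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $N:=N(\Phi)$. By Lemma \ref{uc}, $Y$ has property $(P_\eta)$ for some $\eta$. If $N=\infty$, then Corollary \ref{lower} applies to every $h$, so $C_Y(\Phi)=\infty$.

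Suppose that $N<\infty$. By (\ref{trivial}) and (\ref{upperineq}) with $q=2$,
\begin{align*}
1\leq C_Y(\Phi)\leq3\log_2(112N)+11\leq3\log_2N+32.
\end{align*}
The choice $q=\lceil\log_2N\rceil+1$ gives $C_Y(\Phi)\leq\frac32\log_2N+O(\log\log N)$ as $N\to\infty$. For large $N$, the largest $h$ allowed in Corollary \ref{lower} is $\log_2N-3\log_2\log_2N+O(1)$, where the implied constant depends only on $\eta$. This proves (\ref{main3}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For $\Phi(t)=t^p$, condition (\ref{eps}) reads $\varepsilon^2\leq1-2^{-1/p}$. Since $1/(2p)\leq1-2^{-1/p}\leq1/p$ for $p\geq1$, we have
\begin{align}\label{Np}
\sqrt p\leq N(t^p)\leq2\sqrt p.
\end{align}
Theorem \ref{t2} now gives (\ref{main1}) and the bound $\frac32\log_2p+35$. Taking $p$-th roots in (\ref{main1}) gives (\ref{main2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(1) Fix $\gamma\in(0,1)$. By Theorem \ref{super}, some $B_h$ does not embed into $\ell_2(Y)$ with distortion at most $2/\sqrt\gamma$. Each $1$-Lipschitz map $B_h\to Y$ has a set of $\frac12$-tight pairs. Let $\mathcal S$ be the finite family of all sets arising in this way, and choose a map $F_S$ for each $S\in\mathcal S$. By scaling, the $1$-Lipschitz maps $\ell B_h\to Y$ give the same family for every $\ell>0$.

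Suppose that a probability vector $(w_S)_{S\in\mathcal S}$ satisfies $\sum_{S\ni\{a,b\}}w_S\geq\gamma$ for all $a\neq b$. Then $F:=(\sqrt{w_S}F_S)_{S\in\mathcal S}$ is a $1$-Lipschitz map into $\ell_2(Y)$ with
\begin{align*}
\|F(a)-F(b)\|\geq\sqrt\gamma\,\Big(d_{B_h}(a,b)-\frac12\Big)\geq\frac{\sqrt\gamma}2\,d_{B_h}(a,b)\quad\text{for all }a\neq b,
\end{align*}
contrary to the choice of $h$. By the minimax theorem for finite matrices, there is thus a probability measure on the pairs of distinct vertices that gives every $S\in\mathcal S$ mass less than $\gamma$. We may take its weights rational. Repeating pairs accordingly, we obtain a list of $m\geq1/\gamma$ pairs of which at most $\gamma m$ are $\frac12$-tight for any one map. Proposition \ref{transfer} and (\ref{Np}) give
\begin{align*}
K_Y(p)^p\geq\frac m{\gamma m+1}\geq\frac1{2\gamma}
\end{align*}
for all large $p$. Since $\gamma$ was arbitrary, (1) follows.

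(2) We follow \cite{bourgain}. Let $\nu$ be a nonzero finitely supported finite measure on an $\R$-tree $T$. Regard the convex hull $T'$ of its support as a finite rooted tree having the support among its vertices, and number the edges $1,\dots,n$ in depth-first order. Given $\tau\in(0,1)$, take $z_0,\dots,z_n$ from Theorem \ref{jconvex}. A norming functional of the $k$-th signed sum is at least $1-\tau$ on $z_i$ for $i\leq k$, and at most $-(1-\tau)$ on $z_i$ for $i>k$.

Let $g:T'\to Y$ be the continuous map that vanishes at the root and has derivative $z_i$ along the $i$-th edge, traversed away from the root. It is $1$-Lipschitz. Let $x,y$ be vertices with last common ancestor $v$. After exchanging $x$ and $y$ if necessary, all edges of $[v,x]$ precede all edges of $[v,y]$. One of the functionals above then shows that $\|g(x)-g(y)\|\geq(1-\tau)d_T(x,y)$. Compose $g$ with the projection $T\to T'$ and let $\tau\to0$. Lemma \ref{finite} and (\ref{trivial}) give $K_Y(p)=1$. This completes the proof.
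\end{proof}

We do not know whether $K_{\R}(p)^p/\log_2p$ converges as $p\to\infty$. By Theorem \ref{t1}, all its limit points lie in $[1/4,3/4]$.

\end{document}
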